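# Limits of Stabilization by Nudging in a Non-Local PDE Model of Mixed Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

Nudging (or "look-behind") terms can raise the flow on a ring-road and stabilize uniform traffic when all vehicles use them. This paper examines whether both benefits survive when some vehicles do not. In a two-class model, human drivers average the total density over a window ahead with constant weight. Automated vehicles use any $C^3$ function of finitely many convolutions of the total density with kernels of bounded variation, provided that fully automated traffic has an exponentially stable linearization. For almost every window length, we show that if this law changes the equilibrium speed, then uniform traffic is nonlinearly unstable at every penetration rate strictly between 0 and 1. If the equilibrium speed is unchanged and the laws are smooth, then at every such rate the total density converges exponentially for small smooth perturbations. In the first case, for the nudging law of Karafyllis, Theodosis and Papageorgiou, we also construct infinitely many travelling waves.

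## 1. Introduction

Non-local traffic flow models replace the density in the speed law of the Lighthill-Whitham-Richards model by a weighted average of the density ahead (see [1]). Karafyllis, Theodosis and Papageorgiou [11] let the speed depend on the density behind as well, an effect known as nudging, and found two benefits on a ring-road. The first is a higher equilibrium flow. The second is stability. Drivers who average the density ahead with constant weight can sustain undamped waves (Proposition 3.1 in [11]), whereas a suitable nudging term makes uniform traffic locally exponentially stable (Theorem 3.2 in [11]). Huang and Du [10] later proved global exponential stability without nudging, for a linear speed function and a non-increasing, non-constant kernel.

In these results all vehicles obey the same law. Since nudging is meant for automated vehicles, one would like to extend Theorem 3.2 in [11] to roads where only a fraction of the vehicles, the penetration rate, is automated. There are reasons to expect such an extension. A single automated vehicle has damped waves in experiments [16]. In car-following models that mix a stable and an unstable population, stability holds above a critical share of the former [9]. In the model of [11] the human population is not even unstable, since it obeys a maximum principle.

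Non-local multi-class models were introduced in [4] and applied to mixed traffic with reaction times in [5]. Well-posedness and travelling waves on a ring, with a local human class and non-local automated classes, are studied in [6, 7]. Linear stability conditions for local multi-class models with diffusive corrections are given in [2, 12]. That a relative drift of two components can cause instability is known for chemical reactions [13]. To our knowledge, no obstruction valid for a whole class of non-local feedback laws has been established.

The present paper provides such an obstruction. Human drivers use a constant kernel of length $\eta$. Automated vehicles use a non-local law of the total density that would exponentially stabilize the linearized fully automated road. For every penetration rate in $(0,1)$ it is shown that:

(i) if the law changes the equilibrium speed, then uniform traffic is nonlinearly unstable for all $\eta$ in a set of full measure that does not depend on the law (Theorem 3.1);

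(ii) if the equilibrium speed is unchanged and the laws are smooth, then the total density converges exponentially for all $\eta$ and all small smooth perturbations (Theorem 3.2);

(iii) in case (i), the law of Theorem 3.2 in [11] produces travelling waves of arbitrarily small amplitude and arbitrarily large slope (Theorem 3.5).

Thus, for these $\eta$, the two benefits of nudging can be combined only at a penetration rate of 100%. Theorem 3.1 also covers every $\eta$ on sufficiently long rings.

The mechanism is the following. For the $k$-th Fourier mode, the damping due to human drivers is quadratic in the distance from $k\eta$ to an integer, while their frequency shift is linear in it. A class that moves at a different speed converts a fraction of order $1/k$ of this shift into growth. Stability therefore depends on one-sided rational approximations of $\eta$ at the scale $k^{-2}$.

Section 2 describes the model and Section 3 states the results. Section 4 applies them to the parameters used in [11]. Section 5 contains the proofs, Section 6 discusses the scope of the results, and the Appendix proves a lemma on the wave profile.

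**Notation.**

* Functions of $x$ have period 1 unless stated otherwise. We write $\rho[t]=\rho(t,\cdot)$. The mean of $u$ is $\langle u\rangle$, its Fourier coefficients are $\hat u_k$, and $\Pi u=u-\langle u\rangle$.
* $\|\cdot\|_p$ is the $L^p(0,1)$ norm and $(\cdot,\cdot)$ is the $L^2$ inner product.
* $H^s$ is the periodic Sobolev space. Its zero-mean subspace $H^s_0$ has the norm $|u|_s=\|\partial_x^su\|_2$, and $\|u\|_\infty\le|u|_1$ on $H^1_0$. For $u$ of zero mean, $\partial^{-1}u$ is the primitive of zero mean.
* $z_R$ and $z_I$ are the real and imaginary parts of $z$. The letter $C$ denotes constants that may change from line to line.

## 2. Non-Local Models of Mixed Traffic

Let $\rho_1$ and $\rho_2$ be the densities of human-driven and automated vehicles. As in [4], the classes may overtake each other and both react to the total density:

$$\partial_t\rho_j+\partial_x(\rho_jv_j)=0,\qquad v_j[t]=K_j(\rho[t]),\qquad \rho=\rho_1+\rho_2,\qquad j=1,2.\tag{2.1}$$

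We fix a mean density $\rho^*>0$.

**Definition 2.1:** *A speed law is a mapping*

$$(K(\rho))(x)=F\left(\int_{\mathbb R}w_1(s)\rho(x+s)ds,\ \dots,\ \int_{\mathbb R}w_d(s)\rho(x+s)ds\right),\tag{2.2}$$

*where $F\in C^3(\mathbb R^d)$ and the kernels $w_l$ have compact support and bounded variation. It is smooth if $F\in C^\infty$. Its symbol is*

$$B(\xi)=i\xi\sum_{l=1}^dF_l\int_{\mathbb R}w_l(s)e^{i\xi s}ds,\tag{2.3}$$

*where $F_l$ is the value of $\partial_lF$ for $\rho\equiv\rho^*$. The law is stabilizing if*

$$\inf_{k\ge1}\operatorname{Re}B(2\pi k)>0.\tag{2.4}$$

No sign or monotonicity conditions are imposed. The symbol is continuous, and it is bounded because the kernels have bounded variation. If all vehicles use $K$, the $k$-th mode of the linearization decays at the rate $\rho^*\operatorname{Re}B(2\pi k)$. Hence (2.4) says exactly that this linearization is exponentially stable in $L^2$ for perturbations of zero mean.

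Human drivers use the law of Proposition 3.1 in [11]:

$$K_1(\rho)=f_1(W),\qquad W(x)=\eta^{-1}\int_x^{x+\eta}\rho(s)ds,\tag{2.5}$$

where $\eta\in(0,1]$, $f_1\in C^3$ and $f_1'<0$. Its symbol is

$$B_1(\xi)=m_1(1-e^{i\xi\eta}),\qquad m_1=-f_1'(\rho^*)/\eta>0.\tag{2.6}$$

The law $K_2$ is to be designed. Definition 2.1 includes the nudging laws

$$f\left(\int_x^{x+\eta}\omega(s-x)\rho(s)ds\right)g\left(\int_{x-\zeta}^x\tilde\omega(x-s)\rho(s)ds\right)\tag{2.7}$$

of Theorem 2.4 in [11], as well as the sums of such laws proposed in Section 6 of [11]. In (2.7), $f,\omega,\tilde\omega$ are non-negative and non-increasing, $g\ge1$ is non-decreasing, and the kernels are $C^1$ on their supports. Integration by parts gives

$$\operatorname{Re}B_2(\xi)\ge fg'\int_0^\zeta(1-\cos\xi s)|\tilde\omega'(s)|ds,$$

with $fg'$ evaluated at the equilibrium. If $fg'>0$ and $\tilde\omega$ is not constant on $[0,\zeta]$, the Riemann-Lebesgue lemma yields

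$$\inf_{\xi\ge\xi_0}\operatorname{Re}B_2(\xi)>0\quad\text{for every }\xi_0>0.\tag{2.8}$$

Such a law is therefore stabilizing on rings of every length.

The law of Theorem 3.2 in [11] is the special case

$$K_2(\rho)=f_2(W)g(Z),\qquad Z(x)=\int_{x-1}^x(1-x+s)\rho(s)ds,\tag{2.9}$$

where $f_2,g\in C^3$ satisfy $f_2>0$, $f_2'<0$, $g\ge1$, $g'>0$ on $[0,\infty)$. Since $Z'=\rho-\langle\rho\rangle$ and $\langle Z\rangle=\langle\rho\rangle/2$, we get for $k\neq0$

$$B_2(2\pi k)=m_2(1-e^{2\pi ik\eta})+\gamma,\quad m_2=-\eta^{-1}f_2'(\rho^*)g(\rho^*/2),\quad \gamma=f_2(\rho^*)g'(\rho^*/2).\tag{2.10}$$

For a penetration rate $\alpha$, the uniform equilibrium is $\rho_1^*=(1-\alpha)\rho^*$, $\rho_2^*=\alpha\rho^*$. We set

$$v_j^*=K_j(\rho^*),\qquad\Delta=v_2^*-v_1^*.$$

The equilibrium flow is $\rho^*(v_1^*+\alpha\Delta)$, so automation raises the flow exactly when $\Delta>0$. This is always the case for (2.9) with $f_2=f_1$, since $g(\rho^*/2)>1$.

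**Definition 2.2:** *The uniform equilibrium is exponentially unstable if there exist $\Lambda,\theta>0$ and trigonometric polynomials $\phi_1,\phi_2$ of zero mean with the following property. For every $\delta\in(0,\theta)$, the classical solution of (2.1) with $\rho_j[0]=\rho_j^*+\delta\phi_j$ exists and satisfies*

$$\|\rho[t]-\rho^*\|_2\ge\tfrac12\delta e^{\Lambda t}\quad\text{for }0\le t\le\Lambda^{-1}\ln(\theta/\delta).\tag{2.11}$$

In particular, perturbations that are arbitrarily small in any Sobolev norm reach the fixed size $\theta/2$ in $L^2$.

Finally, let $\varepsilon_k\in(-1/2,1/2]$ be the number for which $k\eta+\varepsilon_k$ is an integer, and define

$$\mathcal D=\{\eta\in(0,1]:\ \{k\varepsilon_k:k\ge1\}\text{ is dense in }\mathbb R\}.\tag{2.12}$$

**Lemma 2.3:** *The set $\mathcal D$ has Lebesgue measure 1.*

## 3. Limits of Control by Nudging

The first main result is the lower bound on the penetration rate.

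**Theorem 3.1 (Instability at Every Partial Penetration Rate):** *Consider (2.1), (2.5) with $\alpha\in(0,1)$ and a speed law $K_2$ for which $\Delta\ne0$.*

*(a) If $\eta\in\mathcal D$ and $K_2$ is stabilizing, then the uniform equilibrium is exponentially unstable.*

*(b) If $\eta$ is arbitrary and (2.8) holds, then there exists $L_0$ such that, with the same laws and the same $\alpha$, the uniform equilibrium is exponentially unstable on every ring of length $L\ge L_0$.*

**Remarks: (i)** The set $\mathcal D$ does not depend on the laws. Part (a) therefore holds even if $K_2$ is designed with exact knowledge of $\eta$, $f_1$, $\rho^*$ and $\alpha$.

**(ii)** For (2.9), both pure populations are stable by [11]. The maximum principle holds for $\alpha=0$, and local exponential stability holds for $\alpha=1$. In the mixture, (2.11) shows that $\|\rho[t]-\rho^*\|_\infty$ can exceed its initial value by an arbitrarily large factor.

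**(iii)** The human kernel need not be exactly constant. The proof uses only $\operatorname{Re}B_1\ge0$ and one growing mode (Lemma 5.3). For fixed $\alpha$, $K_2$ and ring length, both properties persist for non-increasing look-ahead kernels of unit mass that are sufficiently close in $L^1$ to the constant one. Hence two stabilizing laws can also form an unstable mixture.

The assumption $\Delta\neq0$ cannot be removed.

**Theorem 3.2 (Stabilization Without Flow Gain):** *Consider (2.1), (2.5) with any $\eta\in(0,1]$ and $\alpha\in(0,1)$. Suppose that $K_1,K_2$ are smooth, $K_2$ is stabilizing and $\Delta=0$. Then there exist an integer $s\ge2$ and constants $\delta_0,c,C>0$ with the following property. If the initial densities are smooth, $\langle\rho_j[0]\rangle=\rho_j^*$ and $\delta:=\sum_j|\rho_j[0]-\rho_j^*|_s\le\delta_0$, then the solution exists for all $t\ge0$ and*

$$|\rho[t]-\rho^*|_1\le C\delta e^{-ct},\qquad|\rho_j[t]-\rho_j^*|_1\le C\delta,\quad j=1,2.\tag{3.1}$$

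For the law (2.9), the growing modes can be identified exactly.

**Proposition 3.3 (The Growing Modes):** *Consider (2.1), (2.5), (2.9) with $\alpha\in(0,1)$ and $\Delta\ne0$, and let $q_k=2\sin^2(\pi\varepsilon_k)$. The linearization has an eigenvalue with positive real part in the mode $k\ge1$ if and only if $\varepsilon_k\neq1/2$ and*

$$0<2\pi k\Delta\tan(\pi\varepsilon_k)<\rho^*\gamma\left(\alpha+(1-\alpha)\frac{m_1q_k}{m_2q_k+\gamma}\right).\tag{3.2}$$

**Remark:** If $\eta$ is rational or badly approximable, there is $\ell_0>0$ such that $k|\varepsilon_k|\ge\ell_0$ whenever $\varepsilon_k\ne0$. By (3.2), no mode grows if $\rho^*\gamma\max(1,m_1/m_2)\le2\pi^2|\Delta|\ell_0$. Thus, on a ring of fixed length, the linear instability behind Theorem 3.1(a) does require a condition on $\eta$.

The mixture also carries permanent waves. Their limiting profile is a steady state of the viscous Burgers equation with linear amplification, which goes back to [3]:

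$$Y''=\Omega\,Y(Y'-1).\tag{3.3}$$

**Lemma 3.4:** *For every $\Omega>4\pi^2$, equation (3.3) has a non-zero, odd solution $Y=Y_\Omega$ of period 1 such that:*

*(a) if $y\in H^2$ and $\tau\in\mathbb R$ satisfy $y''=\Omega((Yy)'-y-\tau Y')$, then $\tau=0$ and $y$ is a multiple of $Y'$;*

*(b) $\min Y_\Omega'\to-\infty$ as $\Omega\to\infty$.*

Part (a) is essentially the monotonicity of a period function, for which see [14]. A direct proof is given in the Appendix.

**Theorem 3.5 (Travelling Waves Created by Nudging):** *Consider (2.1), (2.5), (2.9) with $\eta\in\mathcal D$, $\alpha\in(0,1)$ and $\Delta\ne0$. Set $\mu=\rho_2^*\gamma/\Delta$ and let $\Omega>4\pi^2$. Then for infinitely many integers $k$ there is a positive $C^2$ solution such that $\rho_1,\rho_2$ depend only on $x-c_kt$, have the means $\rho_1^*,\rho_2^*$, and*

$$\rho(t,x)=\rho^*+k^{-1}U_k\big(k(x-c_kt)\big).\tag{3.4}$$

*Along these $k$, we have $c_k\to v_1^*$ and $U_k\to\frac12\rho_1^*\mu Y_\Omega$ in $H^2_0$.*

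**Remarks: (i)** The amplitude of (3.4) tends to zero, while its slope is $U_k'$. By Lemma 3.4(b), every $L^\infty$ neighborhood of $\rho^*$ contains waves with arbitrarily steep fronts.

**(ii)** Neither pure population has a non-constant positive $C^1$ travelling wave. Indeed, $\rho(v-c)$ is constant for such a wave, so $\partial_xv=0$ wherever $\rho$ is maximal. For (2.9) this gives $\max\rho=\rho^*$. For (2.5) it makes the set of maximum points invariant under translation by $\eta$, and every $\eta\in\mathcal D$ is irrational.

## 4. Illustrative Example

We mix Model 2 and Model 3 (with $\zeta=1$) from Table 1 of [11]. Thus $\rho^*=1$, $\eta=0.1$ and

$$f_1(s)=0.96e^{-s},\qquad f_2(s)=0.75e^{-s},\qquad g(s)=\frac{1.6e^{1.8s}}{0.6+e^{1.8s}}.$$

These give $m_1\approx3.532$, $m_2\approx3.549$, $\gamma\approx0.1253$ and $\Delta\approx0.00172$. The automated vehicles are faster by about 0.5%.

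For $k=9$ we have $\varepsilon_9=0.1$ and $q_9\approx0.191$. The middle term of (3.2) is about $0.032$, while the right-hand side exceeds $0.105$ for all $\alpha$. By Proposition 3.3 and Lemma 5.3 below, the equilibrium is exponentially unstable for every $\alpha\in(0,1)$, although $\eta$ is rational. The growth is slow: for $\alpha=1/2$ this mode has the rate $9\cdot10^{-4}$, approximately.

If the coefficient $0.96$ is replaced by $0.75\,g(1/2)=0.9646\ldots$, then $\Delta=0$. Theorem 3.2 then gives local exponential convergence of the total density for every $\alpha\in(0,1)$.

## 5. Proofs of Main Results

**Proof of Lemma 2.3:** We use the following theorem of Schmidt [15]. Let $\psi:\mathbb N\to[0,1]$ be non-increasing with divergent sum. Then, for almost every real $\vartheta$, the number of $k\le N$ for which the fractional part of $k\vartheta$ is less than $\psi(k)$ is asymptotic to $\sum_{k\le N}\psi(k)$.

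Apply this with $\vartheta=\pm\eta$ and $\psi(k)=\min(\ell/k,1/2)$, for all rational $\ell>0$, and subtract the counts. For almost every $\eta$, each bounded interval $I$ with rational endpoints and $0\notin\bar I$ contains $k\varepsilon_k$ for $(|I|+o(1))\ln N$ values of $k\le N$. Such $\eta$ belong to $\mathcal D$. $\lhd$

We next separate the linear and nonlinear parts of (2.1). Set

$$r_j=\rho_j-\rho_j^*,\qquad\mathbf r=(r_1,r_2),\qquad r=r_1+r_2,\qquad u_j=v_j-v_j^*.$$

We consider only perturbations with $\langle r_j\rangle=0$, a property preserved by (2.1). Let $B_j$ also denote the Fourier multiplier with symbol $B_j$, and let $R_j=\partial_xu_j-B_jr$. Then

$$\partial_t\mathbf r=M\mathbf r+\mathbf N,\qquad N_j=-u_j\partial_xr_j-r_j\partial_xu_j-\rho_j^*R_j.\tag{5.1}$$

On the mode with wavenumber $\xi=2\pi k$, the operator $M$ acts as the matrix

$$M_k=-i\xi\begin{pmatrix}v_1^*&0\\0&v_2^*\end{pmatrix}-\begin{pmatrix}a&a\\b&b\end{pmatrix},\qquad a=\rho_1^*B_1(\xi),\quad b=\rho_2^*B_2(\xi).\tag{5.2}$$

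Let $C_0$ be the supremum over $k$ of the norm of the last matrix in (5.2). Three lemmas are needed.

**Lemma 5.1:** *Let $s\ge1$ be an integer, and let $K_1,K_2$ be speed laws whose functions $F$ are of class $C^{s+1}$. If $\|\mathbf r\|_\infty\le1$, then*

$$\|\mathbf N\|_2\le C|\mathbf r|_1\|r\|_2,\qquad|(\partial_x^s\mathbf N,\partial_x^s\mathbf r)|\le C_s\|\mathbf r\|_\infty|\mathbf r|_s^2.\tag{5.3}$$

*If $s\ge2$, initial data in $H_0^s$ generate a unique local solution that is continuous in $H^s_0$ and $C^1$ in $H_0^{s-1}$. It can be continued beyond every finite time up to which $\|\mathbf r\|_\infty\le1$.*

**Proof:** We use the Moser inequalities ([17], Chapter 13, Section 3):

$$\|\partial_x^pu\,\partial_x^{s-p}w\|_2\le C(\|u\|_\infty\|w\|_{H^s}+\|u\|_{H^s}\|w\|_\infty),\qquad\|\Phi(u)\|_{H^s}\le C\|u\|_{H^s}.$$

Here $0\le p\le s$, $\Phi\in C^s$, $\Phi(0)=0$, and the second constant depends on $\|u\|_\infty$.

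Let $D_lr$ be the $x$-derivative of the $l$-th argument in (2.2). It is the convolution of $r$ with a finite measure, so $D_l$ is bounded on $L^\infty$ and on every $H^p$. For each law, $\partial_xu_j=\sum_l(\partial_lF)D_lr$ and $R_j=\sum_l(\partial_lF-F_l)D_lr$. Hence, for $0\le p\le s$,

$$\|\partial_xu_j\|_\infty\le C\|r\|_\infty,\qquad\|u_j\|_{H^{p+1}}\le C|r|_p,\qquad\|R_j\|_{H^p}\le C\|r\|_\infty|r|_p.\tag{5.4}$$

The case $p=0$ gives the first inequality in (5.3).

The function $\partial_x^sN_j+u_j\partial_x^{s+1}r_j$ is a linear combination of $\partial_x^sR_j$ and of the products $\partial_x^p(\partial_xu_j)\,\partial_x^{s-p}r_j$. Its $L^2$ norm is therefore at most $C\|\mathbf r\|_\infty|\mathbf r|_s$. Moreover,

$$(u_j\partial_x^{s+1}r_j,\partial_x^sr_j)=-\tfrac12\int_0^1\partial_xu_j\,(\partial_x^sr_j)^2dx.$$

This proves the second inequality in (5.3), which yields the a priori estimate

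$$\tfrac{d}{dt}|\mathbf r|_s\le(C_0+C_s\|\mathbf r\|_\infty)|\mathbf r|_s.\tag{5.5}$$

The same estimates hold on every bounded set of $L^\infty$, with other constants in place of $C$ and $C_s$.

The difference $e_j=\rho_j-\bar\rho_j$ of two solutions bounded in $H^2$ satisfies

$$\partial_te_j+\partial_x(v_je_j)=-\partial_x(\bar\rho_j(v_j-\bar v_j)),\qquad\|v_j-\bar v_j\|_{H^1}\le C\|\mathbf e\|_2,$$

so that $\frac d{dt}\|\mathbf e\|_2^2\le C\|\mathbf e\|_2^2$. With these two estimates, existence, uniqueness and continuation follow by the standard regularization argument for symmetric hyperbolic systems ([17], Chapter 16, Section 1). $\lhd$

**Lemma 5.2:** *Let $K_1$ be given by (2.5), let $\alpha\in(0,1)$ and $\Delta\ne0$, and let $\xi>0$ satisfy $b_R>0$. Write $\xi\eta=2\pi(n-\varepsilon)$ with $n$ an integer and $|\varepsilon|\le1/2$. The matrix (5.2) has an eigenvalue with positive real part if and only if $\varepsilon\ne0$ and*

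$$\frac{\cot(\pi\varepsilon)-b_I/b_R}{\xi\Delta}>\frac1{a_R+b_R}.\tag{5.6}$$

**Proof:** Let $\kappa=\xi\Delta$. The eigenvalues are $z_j-i\xi v_1^*$, where $z_j=x_j+iy_j$ are the roots of

$$z^2+pz+q=0,\qquad p=a+b+i\kappa,\quad q=i\kappa a.$$

Substituting $p=-(z_1+z_2)$ and $q=z_1z_2$, we obtain the Routh-Hurwitz identity

$$Q:=p_R^2q_R+p_Rp_Iq_I-q_I^2=x_1x_2\left((x_1+x_2)^2+(y_1-y_2)^2\right).$$

Since $x_1+x_2=-(a_R+b_R)<0$, a root has positive real part exactly when $Q<0$. The definitions of $p$ and $q$ give

$$Q=\kappa^2a_Rb_R+\kappa(a_R+b_R)(a_Rb_I-a_Ib_R).$$

If $\varepsilon=0$, then $a=0$ and $Q=0$. Otherwise (2.6) gives $a_R=2\rho_1^*m_1\sin^2(\pi\varepsilon)>0$ and $a_I=a_R\cot(\pi\varepsilon)$. Division by $\kappa^2a_Rb_R(a_R+b_R)$ turns $Q<0$ into (5.6). $\lhd$

The passage from linear to nonlinear instability follows the bootstrap scheme of Guo and Strauss [8]. The term $u_j\partial_xr_j$ loses a derivative, and the next proof compensates for this with a norm that is diagonal up to $O(1/k)$.

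**Lemma 5.3:** *Let $\alpha\in(0,1)$. Let $K_1$ be any speed law with $\operatorname{Re}B_1\ge0$, let $K_2$ be stabilizing, and let $\Delta\ne0$. If some $M_k$ has an eigenvalue with positive real part, then the uniform equilibrium is exponentially unstable.*

**Proof:** The matrix $M_k/\xi$ is an $O(1/|k|)$ perturbation of a diagonal matrix with distinct entries. For large $|k|$ it is therefore diagonalized by a matrix $T_k=I+O(1/|k|)$, and the eigenvalues of $M_k$ are

$$-i\xi v_1^*-a+O(1/|k|),\qquad-i\xi v_2^*-b+O(1/|k|).$$

Their real parts are at most $C/|k|$. Consequently, the supremum $\Lambda>0$ of the real parts of all eigenvalues is attained. Since $M_{-k}=\overline{M_k}$, it is attained by an eigenvalue $\lambda$ of some $M_{k_0}$ with $k_0\ge1$.

For each of the finitely many remaining $k\neq0$, let $T_k$ diagonalize $M_k$ if possible. If not, the double eigenvalue has real part $-(a_R+b_R)/2<0$, and we let $T_k$ bring $M_k$ to triangular form with a sufficiently small off-diagonal entry. In all cases,

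$$\operatorname{Re}\big(\bar y^\top T_kM_kT_k^{-1}y\big)\le\Lambda|y|^2\quad\text{for }y\in\mathbb C^2.\tag{5.7}$$

Define $\nu\ge0$ by $\nu^2=\sum_{k\ne0}(2\pi k)^2|T_k\hat{\mathbf r}_k|^2$. This norm is equivalent to $|\mathbf r|_1$. We use (5.7), the bound $\overline{T_k}^{\top}T_k-I=O(1/|k|)$ and (5.3) with $s=1$. As long as $\|\mathbf r\|_\infty\le1$,

$$\nu\dot\nu\le\Lambda\nu^2+|(\partial_x\mathbf N,\partial_x\mathbf r)|+C\|\mathbf N\|_2|\mathbf r|_1\le\Lambda\nu^2+\bar C\nu^3$$

for a constant $\bar C>0$. Integration gives $e^{\Lambda t}/\nu(t)\ge1/\nu(0)-\bar Ce^{\Lambda t}/\Lambda$. Therefore

$$\nu(t)\le2\nu(0)e^{\Lambda t}\quad\text{if }\nu(0)e^{\Lambda t}\le\Lambda/(2\bar C).\tag{5.8}$$

Let $\mathbf e=(e_1,e_2)$ be an eigenvector of $M_{k_0}$ for $\lambda$. If $e_1+e_2=0$, then (5.2) would make $\lambda$ purely imaginary. We may thus assume $e_1+e_2=1$. Take

$$\mathbf r(0,x)=2\delta\operatorname{Re}(\mathbf e\,e^{2\pi ik_0x}).$$

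Let $\theta>0$ be small, independently of $\delta$. By (5.8) and Lemma 5.1 with $s=2$, the solution exists and satisfies $|\mathbf r|_1\le C\delta e^{\Lambda t}<\min(1,\rho_1^*,\rho_2^*)$ as long as $\delta e^{\Lambda t}\le\theta$. On this interval, Duhamel's formula for the mode $k_0$, together with (5.3) and (5.7), gives

$$|\hat{\mathbf r}_{k_0}(t)-\delta e^{\lambda t}\mathbf e|\le C\int_0^te^{\Lambda(t-\tau)}\delta^2e^{2\Lambda\tau}d\tau\le C\theta\,\delta e^{\Lambda t}.$$

Adding the two components, we get $\|r[t]\|_2\ge|\hat r_{k_0}(t)|\ge(1-C\theta)\delta e^{\Lambda t}$. For small $\theta$ this implies (2.11). $\lhd$

The proofs of Lemmas 5.1 and 5.3 apply equally to a ring of length $L$, with the wavenumbers $\xi=2\pi k/L$.

**Proof of Theorem 3.1:** (a) Since $\eta\in\mathcal D$, there is a sequence $k\to\infty$ along which $\Delta\varepsilon_k>0$ and $k\varepsilon_k\to0$. By (2.4) and the boundedness of $B_2$, both $b_I/b_R$ and $1/(a_R+b_R)$ remain bounded. On the other hand,

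$$\frac{\cot(\pi\varepsilon_k)}{2\pi k\Delta}\sim\frac1{2\pi^2\Delta\,k\varepsilon_k}\to+\infty.$$

Hence (5.6) holds for some $k$, and Lemmas 5.2 and 5.3 apply.

(b) Take $\xi=2\pi(1-\varepsilon)/\eta$ and let $\varepsilon\to0$ with $\Delta\varepsilon>0$. By (2.8), the left-hand side of (5.6) tends to $+\infty$ and the right-hand side remains bounded. Thus (5.6) holds on an open interval $I$ of wavenumbers. If $L>2\pi/|I|$, this interval contains a point $2\pi k/L$. Since (2.8) makes $K_2$ stabilizing on this ring, Lemma 5.3 applies. $\lhd$

**Proof of Theorem 3.2:** Let $\beta=\rho_2^*\inf_{k\ge1}\operatorname{Re}B_2(2\pi k)>0$. Since $v_1^*=v_2^*$, the sum of the two equations (5.1) is

$$\partial_tr+v_1^*\partial_xr+(\rho_1^*B_1+\rho_2^*B_2)r=N_1+N_2.$$

From $\operatorname{Re}B_1\ge0$ and (5.3) we obtain

$$\tfrac12\tfrac d{dt}\|r\|_2^2\le(-\beta+C|\mathbf r|_1)\|r\|_2^2.\tag{5.9}$$

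The constant $C_0$ in (5.5) does not depend on $s$. We may therefore fix $s\ge2$ with

$$\frac{C_0+1}{s}-\Big(1-\frac1s\Big)\frac\beta2\le-\frac\beta4.$$

Next fix $\sigma\in(0,\min(1,\rho_1^*,\rho_2^*))$ such that $C\sigma\le\beta/2$ in (5.9) and $C_s\sigma\le1$ in (5.5). As long as $|\mathbf r|_1\le\sigma$, the solution is smooth and satisfies $\|r\|_2\le2\delta e^{-\beta t/2}$ and $|r|_s\le2\delta e^{(C_0+1)t}$. By interpolation,

$$|r|_1\le\|r\|_2^{1-1/s}|r|_s^{1/s}\le2\delta e^{-\beta t/4}.\tag{5.10}$$

Differentiating (2.1) in $x$ and using (5.4), we get on the same interval

$$\tfrac12\tfrac d{dt}|r_j|_1^2=-\tfrac32\int_0^1\partial_xu_j(\partial_xr_j)^2dx-\int_0^1\rho_j\,\partial_x^2u_j\,\partial_xr_j\,dx\le C|r|_1|r_j|_1.$$

By (5.10), $|\mathbf r|_1\le C\delta$ with $C$ independent of $t$. If $C\delta_0<\sigma$, then $|\mathbf r|_1$ never reaches $\sigma$. Lemma 5.1 gives global existence, and (3.1) follows. $\lhd$

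**Proof of Proposition 3.3:** If $\varepsilon_k=0$, there is no growing mode by Lemma 5.2, and (3.2) fails. Otherwise (2.6) and (2.10) give

$$a_R=\rho_1^*m_1q_k,\qquad b_R=\rho_2^*(m_2q_k+\gamma),\qquad b_I=\rho_2^*m_2q_k\cot(\pi\varepsilon_k).$$

Thus (5.6) becomes

$$\frac{\gamma\cot(\pi\varepsilon_k)}{2\pi k\Delta}\left(\rho_2^*+\frac{\rho_1^*m_1q_k}{m_2q_k+\gamma}\right)>1,$$

which is the stated condition. $\lhd$

**Proof of Theorem 3.5:** Let $\ell=2\mu/\Omega\neq0$ and $U_\infty=\frac12\rho_1^*\mu Y_\Omega$. Since $\eta\in\mathcal D$, there is a sequence $k\to\infty$ along which $\ell_k:=k\varepsilon_k\to\ell$. We consider large $k$ in this sequence and write $h=1/k$ and $\varepsilon=\varepsilon_k=h\ell_k$.

*Step 1: Reduction to one equation.* Let $(U,\sigma)$ range over the unit ball of $X=H_0^2\times\mathbb R$ centered at $(U_\infty,0)$. We look for a wave of the form

$$\rho=\rho^*+hU(y),\qquad y=k(x-ct),\qquad c=v_1^*+m_1\ell_kh^2(\rho_1^*+h\sigma).\tag{5.11}$$

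Below, $O(h^p)$ denotes a mapping from this ball to $H^2$ whose supremum and Lipschitz constant are at most $Ch^p$. Since $H^2$ is an algebra, such terms can be multiplied and inserted in geometric series. Furthermore, if $\Phi\in C^3$ and $w=O(h^p)$ with $p\geq1$, then

$$\Phi(s_0+w)=\Phi(s_0)+\Phi'(s_0)w+O(h^{2p}),$$

because $\|\Phi'(s_0+w)-\Phi'(s_0)\|_{H^2}\le C\|w\|_{H^2}$.

Define $V=A_\varepsilon U$, where $(A_\varepsilon U)(y)=\int_0^1U(y-\varepsilon s)ds$. Since $k\eta+\varepsilon$ is an integer and $\langle U\rangle=0$,

$$W=\rho^*+\eta^{-1}h^2\int_y^{y-\varepsilon}U(s)ds=\rho^*-\eta^{-1}\ell_kh^3V,\qquad Z=\tfrac12\rho^*+h^2\partial^{-1}U.$$

The speeds $v_j=K_j(\rho)$ therefore satisfy

$$c-v_1=m_1\ell_kh^2\left(\rho_1^*+h\sigma-hV+O(h^4)\right),$$

$$v_2-c=\Delta-m_1\ell_k\rho_1^*h^2+\gamma h^2\partial^{-1}U+O(h^3).$$

Neither function vanishes for large $k$, so we may define

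$$\rho_j=\rho_j^*\,\frac{(v_j-c)^{-1}}{\langle(v_j-c)^{-1}\rangle}.\tag{5.12}$$

These functions are positive and have the required means. They satisfy the conservation laws in (2.1), because $\rho_j(v_j-c)$ is constant. It remains to ensure that $\rho_1+\rho_2=\rho^*+hU$.

Expanding (5.12) and using $\langle V\rangle=0$, we obtain

$$\rho_1=\rho_1^*+hV+\frac{h^2}{\rho_1^*}\left(\Pi(V^2)-\sigma V\right)+O(h^3),\qquad\rho_2=\rho_2^*-\mu h^2\partial^{-1}U+O(h^3),$$

where the remainders have zero mean. The remaining condition is thus

$$(I-A_\varepsilon)U=h\left[\frac{\Pi(V^2)-\sigma V}{\rho_1^*}-\mu\partial^{-1}U+O(h)\right].\tag{5.13}$$

*Step 2: The limit equation.* The operator $A_\varepsilon$ multiplies the $n$-th Fourier coefficient by $\chi(2\pi n\varepsilon)$, where $\chi(z)=\int_0^1e^{-izs}ds$. We have $1-\chi(z)=iz/2+O(z^2)$ near $0$, $\chi(z)\ne1$ for real $z\ne0$, and $\chi(z)\to0$ as $|z|\to\infty$. Hence $(1-\chi(z))^{-1}-2/(iz)$ is bounded on $\mathbb R\setminus\{0\}$. It follows that $G_\varepsilon=\varepsilon(I-A_\varepsilon)^{-1}$ is an isomorphism of $H_0^2$, and that

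$$\|G_\varepsilon-2\partial^{-1}\|_{H_0^2\to H_0^2}\le Ch,\qquad\|A_\varepsilon\|_{H^2_0\to H^2_0}\le1,\qquad\|A_\varepsilon-I\|_{H_0^2\to H_0^1}\le Ch.\tag{5.14}$$

Equation (5.13) is equivalent to $\Psi_k(U,\sigma):=\ell_kU-G_\varepsilon[\cdots]=0$, where $[\cdots]$ is the bracket in (5.13). Define

$$\Psi(U,\sigma)=\ell U-2\partial^{-1}\left[\frac{\Pi(U^2)-\sigma U}{\rho_1^*}-\mu\partial^{-1}U\right].$$

By (5.14), the difference of the two brackets is a mapping into $H^1_0$ with supremum and Lipschitz constant at most $Ch$. Since $\partial^{-1}$ maps $H_0^1$ to $H_0^2$, the supremum and the Lipschitz constant of $\Psi_k-\Psi$, as a mapping into $H_0^2$, tend to zero.

For $U=\frac12\rho_1^*\mu Y$ and $\sigma=\rho_1^*\mu\tau$, two differentiations give

$$\partial_y^2\Psi(U,\sigma)=\tfrac12\rho_1^*\mu\ell\,\big(Y''-\Omega(YY'-Y-\tau Y')\big).\tag{5.15}$$

Since $\Psi$ has zero mean, (3.3) implies $\Psi(U_\infty,0)=0$.

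*Step 3: Persistence of the solution.* Append the scalar component $(U,U_\infty')$ to $\Psi$ and $\Psi_k$. This gives mappings $\tilde\Psi,\tilde\Psi_k$ with values in $X$, and $\tilde\Psi(U_\infty,0)=0$. The derivative $\mathcal A$ of $\tilde\Psi$ at this point is $\ell I$ plus a compact operator. By (5.15) and Lemma 3.4(a), any element of its kernel is a multiple of $(U_\infty',0)$, and the appended component forces the multiple to be zero. Hence $\mathcal A$ is invertible.

Fix any sufficiently small closed ball around $(U_\infty,0)$. By Step 2, for large $k$ the mapping $I-\mathcal A^{-1}\tilde\Psi_k$ is a contraction of this ball into itself. Its fixed point $(U_k,\sigma_k)$ solves (5.13). Since the ball can be taken arbitrarily small, $(U_k,\sigma_k)\to(U_\infty,0)$, and $c_k\to v_1^*$ by (5.11). Finally, $\rho\in H^2$ implies $v_j\in H^3$, so (5.12) gives $\rho_j\in H^3\subset C^2$. $\lhd$

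## 6. Concluding Remarks

For human drivers with a constant look-ahead kernel of almost any length, no stabilizing speed law that raises the flow keeps partially automated uniform traffic stable. In this sense, the full automation assumed in Theorem 3.2 of [11] cannot be relaxed, even with the more general laws proposed there.

The results concern a neighborhood of the equilibrium. They do not determine the long-time behavior of the unstable solutions or the stability of the waves (3.4). The growth can be slow, and in Theorem 3.1(a) the unstable wavelengths can be very short. In Theorem 3.1(b) and in Section 4, a wavelength close to the look-ahead distance is unstable.

The obstruction relies on the automated vehicles reacting to the total density. Suppose instead that $Z$ in (2.9) is computed from $\rho_2$ alone, and evaluate $g,g'$ at $\rho_2^*/2$ in the definitions of $\Delta,m_2,\gamma$. In the notation of Lemma 5.2, a growing mode would then satisfy

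$$1+(1-e^{i\xi\eta})\left(\frac{\rho_1^*m_1}{z}+\frac{\rho_2^*m_2}{z+i\kappa+\rho_2^*\gamma}\right)=0,\qquad z_R>0.$$

This is impossible, because the second factor has positive real part, while $\operatorname{Re}(1-e^{i\xi\eta})^{-1}=1/2$ whenever $e^{i\xi\eta}\neq1$. Automated vehicles that are nudged only by each other thus create no growing mode. The nonlinear stability of this design remains open.

## References

[1] S. Blandin and P. Goatin, "Well-Posedness of a Conservation Law with Non-Local Flux Arising in Traffic Flow Modeling", *Numerische Mathematik*, 132, 2016, 217-241.

[2] R. Bürger, P. Mulet and L. M. Villada, "A Diffusively Corrected Multiclass Lighthill-Whitham-Richards Traffic Model with Anticipation Lengths and Reaction Times", *Advances in Applied Mathematics and Mechanics*, 5, 2013, 728-758.

[3] J. M. Burgers, "A Mathematical Model Illustrating the Theory of Turbulence", *Advances in Applied Mechanics*, 1, 1948, 171-199.

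[4] F. A. Chiarello and P. Goatin, "Non-Local Multi-Class Traffic Flow Models", *Networks and Heterogeneous Media*, 14, 2019, 371-387.

[5] I. Ciaramaglia, P. Goatin and G. Puppo, "A Multi-Class Non-Local Macroscopic Model with Time Delay for Mixed Autonomous / Human-Driven Traffic", arXiv:2501.09440.

[6] R. M. Colombo, M. Garavello and C. Nocita, "General Periodic Conservation Laws Motivated by Traffic Modeling", arXiv:2610.26574.

[7] R. M. Colombo, M. Garavello and C. Nocita, "Traveling Waves for Mixed Nonlocal-Local Systems of Conservation Laws on $\mathbb S^1$", arXiv:2610.35771.

[8] Y. Guo and W. A. Strauss, "Instability of Periodic BGK Equilibria", *Communications on Pure and Applied Mathematics*, 48, 1995, 861-894.

[9] A. Hayat, B. Piccoli and S. Xiang, "Stability of Multi-Population Traffic Flows", *Networks and Heterogeneous Media*, 18, 2023; arXiv:2201.00381.

[10] K. Huang and Q. Du, "Stability of a Nonlocal Traffic Flow Model for Connected Vehicles", *SIAM Journal on Applied Mathematics*, 82, 2022, 221-243.

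[11] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Analysis and Control of a Non-Local PDE Traffic Flow Model", arXiv:2003.02826.

[12] C. Mezquita-Nieto, P. Goatin and A. Klar, "A Multi-Class Kinetic Traffic Flow Model: Discrete-Velocity Formulation and Diffusively-Corrected Macroscopic Limits", arXiv:2608.27159.

[13] A. B. Rovinsky and M. Menzinger, "Chemical Instability Induced by a Differential Flow", *Physical Review Letters*, 69, 1992, 1193-1196.

[14] R. Schaaf, "A Class of Hamiltonian Systems with Increasing Periods", *Journal für die reine und angewandte Mathematik*, 363, 1985, 96-109.

[15] W. M. Schmidt, "A Metrical Theorem in Diophantine Approximation", *Canadian Journal of Mathematics*, 12, 1960, 619-631.

[16] R. E. Stern et al., "Dissipation of Stop-and-Go Waves via Control of Autonomous Vehicles: Field Experiments", *Transportation Research Part C*, 89, 2018, 205-221.

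[17] M. E. Taylor, *Partial Differential Equations III: Nonlinear Equations*, 2nd Edition, Springer, 2011.

## Appendix

**Proof of Lemma 3.4:** Consider the oscillator

$$P''=\Omega(1-e^P),\qquad(P')^2=2\Omega\,(E-e^P+1+P),\tag{A.1}$$

where $E>0$ is the energy. Its orbits are closed and have period $\Theta(E)/\sqrt\Omega$, where $\Theta$ is continuous, independent of $\Omega$, and $\Theta(0+)=2\pi$. Since $P''\le\Omega$, the passage from $\min P$ to $0$ takes at least the time $\sqrt{2|\min P|/\Omega}$. Hence $\Theta(E)\to\infty$ as $E\to\infty$.

For $\Omega>4\pi^2$ we may therefore choose $E$ with $\Theta(E)=\sqrt\Omega$. After a translation, $P$ is even, has period 1, and satisfies $P'<0$ on $(0,1/2)$. The odd function $Y=P'/\Omega$ satisfies $Y'=1-e^P$, and so it solves (3.3). As $\Omega\to\infty$ we must have $E\to\infty$, and thus $\max P\to\infty$. This proves (b).

To prove (a), set $\psi=-e^{-P}y'$ and $\mathcal L=d^2/dx^2+\Omega e^P$. The equation for $y$ shows that $y$ is smooth and gives

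$$\psi'=\Omega y+\Omega\tau(e^{-P}-1),\qquad\mathcal L\psi=-\Omega\tau e^{-P}P'.\tag{A.2}$$

The operator $\mathcal L$ is symmetric on periodic functions and $\mathcal LP'=0$. Testing the second equation with $P'$ yields $\tau=0$.

The odd and even parts of $\psi$ now both lie in the kernel of $\mathcal L$. The odd part vanishes at $0$, so it is a multiple of $P'$. Suppose that the even part $\psi_e$ is not zero. By Sturm's separation theorem, it has exactly one zero $x_0$ in $(0,1/2)$, and it changes sign there. From (A.1) we compute

$$\mathcal L1=\Omega e^P,\qquad\mathcal L(4e^{P/2}+P)=\Omega e^PJ(P),\qquad J(p)=2e^{-p/2}(E+p+2)+e^{-p}-1+p.$$

On the range of $P$ we have $E+p\ge e^p-1$. Therefore

$$J'(p)=-e^{-p/2}(E+p)+1-e^{-p}\le(1-e^{-p})(1-e^{p/2})<0\quad\text{for }p\ne0.$$

Thus $J(P)$ is strictly monotone on $(0,1/2)$. Since $\psi_e$ is orthogonal to the range of $\mathcal L$, and both $\psi_e$ and $P$ are even,

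$$\int_0^{1/2}\psi_e\,e^P\big(J(P)-J(P(x_0))\big)dx=0.$$

The integrand has one strict sign on $(0,1/2)\setminus\{x_0\}$, which is a contradiction. Hence $\psi$ is a multiple of $P'$, and by (A.2) the function $y=\psi'/\Omega$ is a multiple of $Y'$. $\lhd$
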